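\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{State-Tracking without Lookup Tables:\\ Depth, Householder Products and the Size of DeltaProduct}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear RNNs with low-rank updates are cheap to run, but one update can permute only a few coordinates of the state. Siems et al.\ showed that DeltaProduct with $n_h$ Householder factors per token still solves the word problem of $S_n$ in three layers (four if $n_h=1$), given a lookup table with $(n!)^{\Theta(n/n_h)}$ entries. We remove the table. With the same number of layers and ReLU decoders of polylogarithmic depth, $O(n^2\log n)$ parameters suffice. With $n_h=1$ and any fixed number $L\ge4$ of layers, $O(n^{1+1/(L-3)}\log n)$ suffice. We also prove memory lower bounds that hold for arbitrary decoders. For finite-state models with $n^{O(n_h)}$ distinct transitions per layer, a class containing both constructions, our memory use is optimal up to a constant factor, for every $n_h$ and every fixed $L$. With unrestricted transitions, logarithmic precision and boundedly many heads and factors, the optimal state size is $n^{1+\Theta(1/L)}$.
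\end{abstract}

\section{Introduction}

The structure of the state-transition matrix governs both the cost of a linear RNN and the computations it can express \cite{illusion,grazzi}. DeltaNet \cite{schlag,yang} uses one generalized Householder matrix per token, and DeltaProduct \cite{siems} uses a product of $n_h$ of them. A standard test for such models is to maintain the composition of a stream of permutations of $n$ objects.

The main theorem of Siems et al.\ \cite[Theorem 1]{siems} solves this task with one layer if $n_h=n-1$, three layers if $n_h\ge2$, and four layers if $n_h=1$. In the last two cases the model stores a window of $2\lceil (n-1)/n_h\rceil$ tokens and passes it to a table with an entry for every possible window. For bounded $n_h$, this takes $\Theta(n^2\log n)$ bits of memory and $2^{\Theta(n^2\log n)}$ table entries, although the permutation being tracked has only $\Theta(n\log n)$ bits. Thus depth can replace Householder factors, but the size needed for the replacement was unknown.

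Our contributions are as follows.
\begin{itemize}
\item We strengthen the multilayer cases of that theorem from exponential to nearly quadratic size with the same number of layers, and to size $n^{1+\varepsilon}$ with $O(1/\varepsilon)$ layers. If the decoders must be two-layer MLPs, we obtain polynomial size with $O(\log n)$ layers (Theorem~\ref{th:upper}).
\item We determine the optimal memory, up to a constant factor at each depth, among finite-state models with $n^{O(n_h)}$ distinct transitions per layer (Theorem~\ref{th:tight}).
\item We prove a superlinear lower bound on the state size with no restriction on the number of transitions (Theorem~\ref{th:general}). Neither lower bound uses a complexity-theoretic assumption.
\end{itemize}

\section{Background}

\textbf{DeltaProduct.} A layer consists of heads. A head has a state $H_t\in\R^{d\times d'}$ with a fixed initial value. From the layer's input at time $t$ it computes a gate $\gamma_t\in[0,1]$ and, for $1\le j\le n_h$, a unit key $k_{t,j}\in\R^d$, a value $v_{t,j}\in\R^{d'}$ and a step size $\beta_{t,j}\in[0,2]$. It sets $H_{t,0}=\gamma_tH_{t-1}$, then
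\begin{equation}\label{eq:delta}
c_{t,j}=\beta_{t,j}\bigl(v_{t,j}-H_{t,j-1}^\top k_{t,j}\bigr),\qquad
H_{t,j}=H_{t,j-1}+k_{t,j}c_{t,j}^\top,
\end{equation}
and finally $H_t=H_{t,n_h}$. We call the vectors $c_{t,j}$ \emph{corrections}. Equivalently,
\begin{equation}\label{eq:affine}
H_t=A_tH_{t-1}+B_t,\qquad
A_t=\gamma_t(I-\beta_{t,n_h}k_{t,n_h}k_{t,n_h}^\top)\cdots(I-\beta_{t,1}k_{t,1}k_{t,1}^\top),
\end{equation}
where $A_t$ and $B_t$ depend only on the layer's input. The \emph{transition} of the layer is the tuple of the matrices $A_t$ of its heads. A decoder maps the layer's current input and states to the input of the next layer. The ungated model has $\gamma_t=1$, and DeltaNet is the case $n_h=1$.

\textbf{Word problems.} A model solves the $S_n$ word problem if, on every sequence $x_1,x_2,\ldots\in S_n$, it outputs $y_t=x_t\cdots x_1$ at every time $t$. We represent a permutation $\pi$ by the vector $[\pi]=(\pi(1),\dots,\pi(n))$.

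\textbf{Memory and precision.} A \emph{configuration} lists the states of all heads in all layers. The \emph{memory} $M$ is the base-2 logarithm of the number of reachable configurations. The \emph{state size} $D$ is the sum of $dd'$ over all heads. As in \cite{siems}, finite precision means that exact arithmetic produces only finitely many values. Quantitatively, a model has \emph{precision} $p$ if at most $2^p$ different reals occur, over all inputs, as gates, step sizes, or entries of keys, values, corrections and states. In particular $M\le pD$.

\section{Related Work}

\textbf{Constructions.} Grazzi et al.\ \cite{grazzi} gave the one-layer solution with $n_h=n-1$ and a two-layer modular counter for $n_h=1$. The scheme of a clock, a token buffer, and a last layer that applies buffered updates with a delay comes from RWKV-7 \cite{peng}, and was adapted to DeltaProduct in \cite{siems}. Merrill et al.\ \cite{merrill} extend it to weighted automata using scratch coordinates. Complex KDA \cite{ckda} saves a layer by implementing the clock with signed channel-wise gates. These works allow unrestricted feedforward blocks, and to our knowledge none improves the exponential size bound for $S_n$.

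We keep the clock, the delay and the use of scratch space. We combine them with two standard algorithmic ideas: aggregation over nested blocks \cite{lemire,tangwongsan}, which also underlies logarithmic-depth Transformers for automata \cite{liu}, and routing by sorting networks \cite{aks}.

\textbf{Lower bounds.} Under finite reachability, one DeltaProduct layer with $n_h\le3$ cannot track $S_5$ \cite{ckda}. For multilayer models, Zubi\'c et al.\ \cite{zubic} summarize blocks of the input by affine maps, one layer at a time. They obtain $d^2p=\Omega(n/L^3)$ for composing functions on $n$ points whose tables arrive entry by entry. We also proceed by layers and blocks, but need a different argument to exceed the $\log n!$ bits that the answer itself occupies. Our Fourier estimate starts from Gowers's quasirandomness bound \cite{gowers}, and is related to results on interleaved products \cite{gv,shalev,dv}. Since $S_n$ has representations of small dimension, we use the fact that it has few conjugacy classes instead.

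\section{The Size of DeltaProduct for State-Tracking}

Call $(n,n_h,L)$ \emph{admissible} if $n\ge2$, $1\le n_h\le n$ and $L\ge3$, with $L\ge4$ when $n_h=1$. For such triples define
\[
\mu=\begin{cases}
n^{1/(L-3)}& n_h=1,\\[2pt]
\max\bigl\{(n/n_h)^{1/(L-1)},\ (n/n_h^2)^{1/(L-2)}\bigr\}& n_h\ge2.
\end{cases}
\]
Up to constants, $\mu\ge1$ is the number of permutations that our model stores in each layer. All proofs are in the supplementary material.

\begin{theorem}\label{th:upper}
For every admissible $(n,n_h,L)$, an ungated $L$-layer DeltaProduct model solves the $S_n$ word problem with state size $O(L\mu n)$ and precision $\log n+O(1)$. It has at most two heads and $n^{4n_h}$ distinct transitions per layer. Its decoders can be chosen to be either
\begin{itemize}
\item[(a)] ReLU networks of depth $O(\log^2n)$, with $O(L\mu n\log n+nn_h)$ nonzero parameters in the whole model, or
\item[(b)] two-layer ReLU MLPs of width $n^{O(\mu)}$.
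\end{itemize}
All implied constants are absolute.
\end{theorem}

\begin{theorem}\label{th:tight}
For all $L$ and $C\ge1$ there is $c>0$ with the following property. Let $(n,n_h,L)$ be admissible, with $n\ge4^{L+4}$. Every $L$-layer (Gated) DeltaProduct model that solves the $S_n$ word problem with at most $n^{Cn_h}$ distinct transitions per layer has memory
\[
M\ge c\,\mu\log n!.
\]
There is no restriction on the heads, their dimensions, the precision or the decoders.
\end{theorem}

For fixed $L$ and $C\ge4$, the least memory in this class is therefore $\Theta(\mu\,n\log n)$, uniformly in $n_h$. The next result drops the restriction on transitions.

\begin{theorem}\label{th:general}
Let $L\ge1$ and $n\ge4^{L+4}$. Every $L$-layer (Gated) DeltaProduct model with precision $p$, state size $D$ and at most $h$ heads per layer that solves the $S_n$ word problem satisfies
\[
pD\ \ge\ 2^{-L-10}\,\log n!\cdot\Bigl(\frac{\log n!}{n_h^2\,h\,p}\Bigr)^{1/(2L)}.
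\]
\end{theorem}

For fixed $L\ge4$, $n_h$ and $h\ge2$, and logarithmic precision, the least state size thus lies between $\Omega(n^{1+1/(2L)})$ and $O(n^{1+1/(L-3)})$.

In the construction, the last layer needs about $n/n_h$ steps to apply one permutation, so the earlier layers must merge that many tokens into one. Each of them stores $O(\mu)$ block products and passes on the product of a longer block. The lower bounds show that this rate of progress cannot be beaten by much. We maintain a large family of words that have different products but lead the first $\ell$ layers to the same configuration. Concatenating $O(M/\log n!)$ such words gives a family that also defeats layer $\ell+1$, as long as the words are too short for the transitions of that layer to tell them apart.

\textbf{Comparison with the table construction.} Table~\ref{tab} covers $n_h=1$. For bounded $n_h\ge2$, the construction of \cite{siems}, our construction and Theorem~\ref{th:tight} all shift down by one layer. For growing $n_h$, we also reduce the memory at three layers, by a factor of order $\min\{n_h,\sqrt{n/n_h}\}$. The construction of \cite{siems} falls under Theorem~\ref{th:tight}, since its transitions are fixed clock updates, row overwrites and products of $n_h$ swaps.

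\begin{table}[h]
\centering
\caption{Solving the $S_n$ word problem with $n_h=1$. Here $L\ge4$ is fixed. The last row assumes $p=O(\log n)$ and $h=O(1)$, and bounds $pD$.}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
&Layers&Table entries or parameters&Bits of state\\
\midrule
\cite[Theorem 1]{siems}&4&$(n!)^{\Theta(n)}$&$\Theta(n^2\log n)$\\
Theorem~\ref{th:upper}(b)&4&$n^{O(n)}$&$O(n^2\log n)$\\
Theorem~\ref{th:upper}(b)&$\lceil\log n\rceil+3$&$n^{O(1)}$&$O(n\log^2n)$\\
Theorem~\ref{th:upper}(a)&4&$O(n^2\log n)$&$O(n^2\log n)$\\
Theorem~\ref{th:upper}(a)&$L$&$O(n^{1+1/(L-3)}\log n)$&$O(n^{1+1/(L-3)}\log n)$\\
\midrule
Theorem~\ref{th:tight}&$L$&unrestricted&$\Omega(n^{1+1/(L-3)}\log n)$\\
Theorem~\ref{th:general}&$L$&unrestricted&$\Omega(n^{1+1/(2L)}\log n)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem}
For bounded $n_h$ and large $n$, the admissible depths are the only possible ones among models with finite memory and $n^{O(n_h)}$ transitions per layer. In this class, two layers require $n_h=\Omega(\sqrt n)$, and three layers with $n_h=1$ work only for bounded $n$.
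\end{remark}

\section{Conclusion and Future Work}

A constant number of layers with one Householder factor per token can track $S_n$ at nearly linear size. In the class of Theorem~\ref{th:tight}, the cost of using few layers and few factors is a memory overhead of order exactly $\mu$.

\textbf{Limitations.} We work in the formal model of \cite{siems}, with exact arithmetic, decoders that read the whole state, and no short convolution. We make no claim about rounding or learnability. For unrestricted transitions, our bounds differ in the coefficient of $1/L$ in the exponent. Polynomial size at constant $L$ uses decoders of polylogarithmic depth.

\textbf{Future work.} We do not know whether Theorem~\ref{th:tight} holds for unrestricted transitions. It is also open whether constant $L$, two-layer MLPs and polynomial size can be achieved together. We expect that this would need a different construction, since our decoders multiply many permutations, a task that is complete for logarithmic space \cite{cook}.

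\begin{thebibliography}{99}\small
\bibitem{illusion} W. Merrill, J. Petty, A. Sabharwal. The illusion of state in state-space models. ICML 2024.
\bibitem{grazzi} R. Grazzi, J. Siems, A. Zela, J. Franke, F. Hutter, M. Pontil. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR 2025.
\bibitem{schlag} I. Schlag, K. Irie, J. Schmidhuber. Linear Transformers are secretly fast weight programmers. ICML 2021.
\bibitem{yang} S. Yang, B. Wang, Y. Zhang, Y. Shen, Y. Kim. Parallelizing linear Transformers with the delta rule over sequence length. NeurIPS 2024.
\bibitem{siems} J. Siems, T. Carstensen, A. Zela, F. Hutter, M. Pontil, R. Grazzi. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. NeurIPS 2025. arXiv:2502.10297.
\bibitem{peng} B. Peng et al. RWKV-7 ``Goose'' with expressive dynamic state evolution. 2025.
\bibitem{merrill} W. Merrill, H. Jiang, Y. Li, A. Lin, A. Sabharwal. Why are linear RNNs more parallelizable? ICML 2026. arXiv:2603.03612.
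\bibitem{ckda} J. Siems, R. Grazzi, K. P\"oppel, et al. Complex KDA: Understanding and enhancing the expressivity of Kimi Delta Attention. arXiv:2609.24797, 2026.
\bibitem{lemire} D. Lemire, O. Kaser. Hierarchical bin buffering: Online local moments for dynamic external memory arrays. arXiv:cs/0610128.
\bibitem{tangwongsan} K. Tangwongsan, M. Hirzel, S. Schneider, K.-L. Wu. General incremental sliding-window aggregation. PVLDB 8, 2015.
\bibitem{liu} B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. ICLR 2023.
\bibitem{aks} M. Ajtai, J. Koml\'os, E. Szemer\'edi. Sorting in $c\log n$ parallel steps. Combinatorica 3, 1983.
\bibitem{zubic} N. Zubi\'c, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. TMLR 2026. arXiv:2604.14501.
\bibitem{gowers} W. T. Gowers. Quasirandom groups. Combin. Probab. Comput. 17, 2008.
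\bibitem{gv} W. T. Gowers, E. Viola. Interleaved group products. SIAM J. Comput. 48, 2019.
\bibitem{shalev} A. Shalev. Simple groups, interleaved products, complexity and conjectures of Gowers and Viola. arXiv:1601.00795.
\bibitem{dv} H. Derksen, E. Viola. Quasirandom groups enjoy interleaved mixing. arXiv:2206.10603.
\bibitem{cook} S. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. J. Algorithms 8, 1987.
\bibitem{apostol} T. Apostol. \emph{Introduction to Analytic Number Theory}. Springer, 1976.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

Appendix~\ref{app:ass} fixes the assumptions. Appendix~\ref{app:upper} proves Theorem~\ref{th:upper}. Appendix~\ref{app:lower} proves Theorems~\ref{th:tight} and~\ref{th:general} and Remark~\ref{rem}. Supporting lemmas follow the proofs that use them.

\textbf{Notation.} Logarithms have base 2, and $\Lambda=\log n!$. We write $\iota=(1,\dots,n)$. The permutation matrix $P_\pi$ is defined by $(P_\pi w)_{\pi(i)}=w_i$, so $P_\sigma P_\pi=P_{\sigma\pi}$. Words are read from left to right, and the product of the word $(x_1,\dots,x_t)$ is $x_t\cdots x_1$. Matrix norms are operator norms.

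\section{Assumptions}\label{app:ass}

In the construction, keys, values and step sizes are affine functions of the layer's input. Decoders are layered ReLU networks with an affine output map, and a two-layer MLP has one hidden layer. The parameter count includes all nonzero weights, biases and entries of initial states.

In the lower bounds, the input of layer $\ell$ may be any function of the current token and the current states of layers $1,\dots,\ell-1$. The output may be any function of the current token and configuration. This covers all embeddings, decoders and residual connections.

\section{A Construction without Lookup Tables}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We use two instances of \eqref{eq:delta}. A step with $\beta=1$ and $k=e_i$ \emph{overwrites} row $i$ by $v^\top$. A step with $\beta=2$, $v=0$ and $k=(e_i-e_j)/\sqrt2$ \emph{swaps} rows $i$ and $j$. Unused steps have $\beta=0$, $v=0$ and $k=e_1$.

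\textbf{Block lengths.} Let $m=\lceil n/n_h\rceil$. If $n_h=1$, put $J=L-3$ and $b_0=1$. Otherwise put $J=L-2$ and $b_0=\min\{\lceil\mu\rceil,\lfloor n_h/2\rfloor\}$. Put $b_1=\dots=b_J=\lceil6\mu\rceil$. Then $b_0\cdots b_J\ge m$. This is clear for $n_h=1$, and for $n_h\ge2$ the product is at least
\[
\min\{\mu,n_h/3\}\cdot6\mu^{L-2}\ge2\min\{\mu^{L-1},n_h\mu^{L-2}\}\ge2n/n_h\ge m.
\]
While the product exceeds $2m$, decrease some $b_j>1$ by one. Each decrease at most halves the product. Writing $T_j=b_0\cdots b_j$ and $T=T_J$, we end with $m\le T\le2m$.

Let $x_t$ and $y_t$ be the identity for $t\le0$. For $a=\lfloor t/T_j\rfloor$ define
\[
\pi^j_t=y_{aT_j}\,y_{(a-1)T_j}^{-1},\qquad \alpha^j_t=y_t\,y_{aT_j}^{-1}.
\]
These are the product of the last complete block of length $T_j$ and the product of the tokens after it. The \emph{level-$j$ message} consists of $[\pi^j_t]$, $[\alpha^j_t]$ and the \emph{clock}, which is the one-hot encoding of $t\bmod2T$. It has $O(n)$ entries.

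\textbf{Level 0.} The clock is that of \cite{grazzi,siems}. If $n_h\ge2$, a head in the first layer rotates a unit vector of $\R^2$ by $2\pi/(2T)$ at each step, using two reflections. If $n_h=1$, the first layer has the scalar state $(-1)^t$. The second layer uses it to alternate between two plane reflections whose product is a rotation by $2\pi/T$. In both cases the states are in bijection with $t\bmod 2T$, and Lemma~\ref{lem:gadgets}(i) produces the clock with $O(T)$ parameters. The token is copied forward.

If $b_0=1$, then $\pi^0_t=x_t$ and $\alpha_t^0$ is the identity, so the message is complete. If $b_0>1$, give the first layer a second head with $2b_0$ rows of length $n$, initially zero. It shifts its rows cyclically by $2b_0-1$ swaps, then overwrites row 1 by $[x_t]-\iota$. This takes $2b_0\le n_h$ steps, after which row $r$ holds $[x_{t-r+1}]-\iota$. With $e=t\bmod b_0$, the decoder obtains $\alpha^0_t$ by multiplying the permutations in rows $1,\dots,e$, and $\pi^0_t$ from rows $e+1,\dots,e+b_0$.

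\textbf{Levels $1,\dots,J$.} Level $j$ is one layer with one head. Write $b=b_j$. The head has $2b$ rows of length $n$, initially zero. Let $g_i=y_{iT_{j-1}}y_{(i-1)T_{j-1}}^{-1}$, which is the identity for $i\le0$. At time $t$ let $i=\lfloor t/T_{j-1}\rfloor$, so that $\pi^{j-1}_t=g_i$. The head overwrites the row congruent to $i$ modulo $2b$ by $[g_i]-\iota$. Since $2T_j$ divides $2T$, the key is a linear function of the clock.

By induction on $t$, the rows then hold $g_{i-2b+1},\dots,g_i$. Write $i=ab+e$ with $0\le e<b$. Then $a=\lfloor t/T_j\rfloor$, and the decoder computes
\begin{equation}\label{eq:merge}
\pi^j_t=g_{ab}\cdots g_{ab-b+1},\qquad
\alpha^j_t=\alpha^{j-1}_t\,g_{ab+e}\cdots g_{ab+1}.
\end{equation}
All the factors $g$ are stored. In each product they occupy consecutive rows within one half of the state, and the clock determines which rows.

\textbf{Last layer.} Drop the superscript $J$, and let $z_a=P_{y_{aT}}\iota$. The state is a vector in $\R^{2n}$, divided into banks 0 and 1 of length $n$. At time $t=aT+e$, with $0\le e<T$, call bank $a\bmod2$ \emph{new} and the other one \emph{old}. For each $i$ with $en_h<i\le\min\{(e+1)n_h,n\}$, the layer swaps position $i$ of the old bank with position $\pi_t(i)$ of the new bank. The preceding decoder supplies these keys and step sizes along with the level-$J$ message.

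After time $t$ the following invariant holds. The number $(z_{a-1})_i$ is at position $\pi_t(i)$ of the new bank if $i\le(e+1)n_h$, and at position $i$ of the old bank otherwise. All other entries are zero.

We choose the initial state so that this holds at $t=0$. It persists within a block because $\pi_t$ is a fixed permutation there. At $e=T-1$ all entries have moved, since $Tn_h\ge n$. The old bank is then zero, and the new bank is $P_{\pi_t}z_{a-1}=z_a$. This is the starting position for the next block, where the banks exchange roles.

By the invariant, $z_a=u^{\rm new}+P_{\pi_t}u^{\rm old}$ at every time, where $u^{\rm new}$ and $u^{\rm old}$ are the banks. Hence
\begin{equation}\label{eq:out}
P_{\alpha_t}\bigl(u^{\rm new}+P_{\pi_t}u^{\rm old}\bigr)=P_{y_t}\iota=[y_t^{-1}],
\end{equation}
and the last decoder inverts this to output $[y_t]$.

\textbf{State, precision and transitions.} The model has $L$ layers and state size $O(n\sum_jb_j)=O(L\mu n)$. The clock uses $O(T)=O(n)$ numbers. Every other number in the recurrences is $\pm1/\sqrt2$, an integer of size $O(n)$, or $\sqrt2$ times such an integer. So the precision is $\log n+O(1)$. A level-0 layer has at most two transitions, level $j$ has $2b_j\le4n$, and the last layer has at most $(n^2+1)^{n_h}$. Each count is at most $n^{4n_h}$.

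\textbf{Decoders of type (a).} To evaluate \eqref{eq:merge}, or the products at level 0, multiply each unwanted row by zero using Lemma~\ref{lem:gadgets}(ii), and add $\iota$ to all rows. Unwanted rows now represent the identity. The $O(b)$ masking bits are linear in the clock, so this costs $O(bn)$ parameters. Multiply all $2b$ rows in their fixed order along a balanced tree. By Lemma~\ref{lem:gadgets}(iii), this takes depth $O(\log(2b)\log n)$ and $O(bn\log n)$ parameters. These bounds also cover carrying the incoming message through the network and multiplying by $\alpha_t^{j-1}$.

For the $l$th step of the last layer, put $i=\min\{en_h+l,n\}$. The number $i$, the bit $a\bmod2$ and the step size are linear in the clock. The number $\pi_t(i)$ is a sum of $T$ masked entries of $[\pi_t]$. The key is $1/\sqrt2$ times the difference of two one-hot vectors, which Lemma~\ref{lem:gadgets}(i) produces from their positions with $O(n)$ parameters. All steps together cost $O(nn_h)$ parameters. Finally, \eqref{eq:out} and the inversion cost $O(n\log n)$. Summing over the layers proves (a).

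\textbf{Decoders of type (b).} Call the event that specified input coordinates take specified values a \emph{pattern}. By Lemma~\ref{lem:gadgets}(i), the indicator of a pattern needs three hidden units.

A coordinate of a product in \eqref{eq:merge}, or at level 0, is found by following one point through at most $b+1$ permutations selected by the clock. The possible clock values and trajectories partition the inputs into at most $2Tn^{b+1}$ patterns, and the coordinate is constant on each. It is therefore a linear combination of their indicators. The same holds for the keys and step sizes, which depend on the clock and on one trajectory.

In the last decoder, $y_t(i)$ is determined by the clock, the unique position of the number $i$ in the state, and at most two entries of $[\pi_t]$ and $[\alpha_t]$. This gives $n^{O(1)}$ patterns. Every decoder has $O(nn_h)$ outputs and $b=O(\mu)$, so width $n^{O(\mu)}$ suffices.
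\end{proof}

\begin{lemma}\label{lem:gadgets}
ReLU networks compute the following exactly.
\begin{itemize}
\item[(i)] The indicator of one point of a finite set $S\subset\R^q$, on inputs from $S$, with three hidden units.
\item[(ii)] The product $sw$, for $s\in\{0,1\}$ and $|w|\le n$, with two hidden units.
\item[(iii)] The map $([\pi],w)\mapsto P_\pi w$ for $w\in\{0,\dots,n\}^n$, and inversion and multiplication in $S_n$, with depth $O(\log n)$ and $O(n\log n)$ nonzero parameters.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Apply a linear form that is injective on $S$, followed by a sufficiently narrow hat function.

(ii) We have $sw=\mathrm{ReLU}(w-n(1-s))-\mathrm{ReLU}(-w-n(1-s))$.

(iii) There is a comparator network of depth $O(\log n)$ that sorts $n$ numbers \cite{aks}. A comparator needs $O(1)$ parameters, since $\max(a,b)=a+\mathrm{ReLU}(b-a)$ and $\min(a,b)=b-\mathrm{ReLU}(b-a)$. Sort the numbers $(n+1)\pi(i)+w_i$. The $j$th smallest is $(n+1)j+(P_\pi w)_j$, so subtracting constants gives $P_\pi w$. Finally, $[\pi^{-1}]=P_\pi\iota$ and $[\sigma\pi]=P_{\pi^{-1}}[\sigma]$.
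\end{proof}

\section{Memory Lower Bounds}\label{app:lower}

Fix an $L$-layer model that solves the $S_n$ word problem, with $n\ge4^{L+4}$. We may assume $M<\infty$. The configuration after a word determines the word's product, because feeding the identity token makes the model output it. In particular $M\ge\Lambda$.

\begin{definition}
The first $\ell$ layers are \emph{$(T,\delta)$-ambiguous} if the following holds for every reachable configuration $\sigma$ of these layers. There are at least $2^{-\delta}n!$ words of length $T$, with pairwise distinct products, that all take $\sigma$ to the same configuration of these layers.
\end{definition}

The empty stack, $\ell=0$, is $(1,0)$-ambiguous.

\begin{definition}
A layer has an \emph{$(R,R')$-split} if its heads can be divided into two groups such that, over all inputs and times, the tuple of matrices $A_t$ of the first group takes at most $2^R$ values, and the tuple of gates and corrections of the second group takes at most $2^{R'}$ values.
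\end{definition}

\subsection{Proofs of the Theorems}

Both proofs use the following inequality, established in Lemma~\ref{lem:iterate}. Suppose that the first $\ell_0<L$ layers are $(T_0,\delta_0)$-ambiguous, that $K\ge2^{L+4}M/\Lambda$ is an integer, and that each later layer has a split with $2R+KR'\le W$. Then
\begin{equation}\label{eq:master}
\delta_0+W\,T_0\,K^{L-\ell_0-1}\ \ge\ 2^{-L-1}\Lambda.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:tight} and Remark~\ref{rem}]
Put all heads in the first group, so that $R=Cn_h\log n$, $R'=0$ and $W=2R$. Take $K=\lceil2^{L+4}M/\Lambda\rceil\le2^{L+5}M/\Lambda$. The empty stack and Lemma~\ref{lem:first} allow the choices
\[
(\ell_0,T_0,\delta_0)=(0,1,0),\qquad(1,n_h+1,R),\qquad\text{and, if $n_h=1$,}\quad(2,7,3R).
\]
In each case $\delta_0\le RT_0$. Since $\Lambda\ge\frac n2\log n$, inequality \eqref{eq:master} gives $T_0K^{L-\ell_0-1}\ge c_1n/n_h$ with $c_1=2^{-L-4}/C$. The three choices yield
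\[
K^{L-1}\ge\frac{c_1n}{n_h},\qquad K^{L-2}\ge\frac{c_1n}{2n_h^2},\qquad K^{L-3}\ge\frac{c_1n}{7}\quad(n_h=1).
\]
For admissible parameters, $K$ is thus at least a constant multiple of $\mu$, and so is $M/\Lambda$. The second inequality with $L=2$ and the third with $L=3$ prove Remark~\ref{rem}. Shallower models can be padded with idle layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Take $K=\lceil2^{L+4}pD/\Lambda\rceil$. Since $pD\ge M\ge\Lambda$, this choice is allowed and $K\le2^{L+5}pD/\Lambda$. Put a head of shape $d\times d'$ in the first group if $d\le Kd'$, and in the second group otherwise.

In the first case, $A_t$ is determined by $1+n_h(d+1)\le3n_hd$ numbers. The head contributes at most $6pn_hd\le6pn_h\sqrt{Kdd'}$ to $2R$. In the second case, the gate and corrections comprise $1+n_hd'\le2n_hd'$ numbers. The head contributes at most $2pn_hKd'\le2pn_h\sqrt{Kdd'}$ to $KR'$. By Cauchy--Schwarz and $pD\le K\Lambda$,
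\[
2R+KR'\le6pn_h\sqrt{KhD}\le6Kn_h\sqrt{hp\Lambda}.
\]
Now \eqref{eq:master}, started from the empty stack, gives $6K^Ln_h\sqrt{hp\Lambda}\ge2^{-L-1}\Lambda$. Therefore $K\ge2^{-5}(\Lambda/(n_h^2hp))^{1/(2L)}$, and the upper bound on $K$ finishes the proof.
\end{proof}

\subsection{Ambiguity Passes through a Layer}

Let $\kappa$ be the number of conjugacy classes of $S_n$. This is the number of partitions of $n$, which is less than $e^{\pi\sqrt{2n/3}}$ \cite[Chapter 14]{apostol}. Hence $\log\kappa\le4\sqrt n$.

\begin{lemma}\label{lem:iterate}
Inequality \eqref{eq:master} holds under the hypotheses stated before it.
\end{lemma}

\begin{proof}
We have $K\ge4$ because $M\ge\Lambda$. Apply Lemma~\ref{lem:step} to layers $\ell_0+1,\dots,L$. The word length before each application is at most $T_0K^{L-\ell_0-1}$. So the whole model is $(T_0K^{L-\ell_0},\delta)$-ambiguous with
\[
\delta\le2^L\bigl(\delta_0+WT_0K^{L-\ell_0-1}+\log\kappa+4M/K\bigr).
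\]
Words that take the initial configuration to the same configuration have the same product. Thus $2^{-\delta}n!\le1$, that is, $\delta\ge\Lambda$. Finally, $2^L\cdot4M/K\le\Lambda/4$ and $2^L\log\kappa\le2^{L+2}\sqrt n\le n/4\le\Lambda/4$. Subtracting these two terms gives \eqref{eq:master}.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that the first $\ell-1$ layers are $(T,\delta)$-ambiguous and that layer $\ell$ has an $(R,R')$-split. For every integer $K\ge4$, the first $\ell$ layers are $(KT,\delta')$-ambiguous, where
\[
\delta'=2\delta+(2R+KR')T+\log\kappa+4M/K.
\]
\end{lemma}

\begin{proof}
Fix a reachable configuration $(\sigma_0,s)$, where $\sigma_0$ belongs to the first $\ell-1$ layers and $s$ to layer $\ell$. For $i=1,\dots,K$ in turn, choose at least $2^{-\delta}n!$ words of length $T$ with distinct products that take $\sigma_{i-1}$ to a common $\sigma_i$. Each $\sigma_i$ is again reachable.

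Since $\sigma_{i-1}$ is fixed, the inputs of layer $\ell$ during block $i$ depend only on the word used in that block. So do its keys and its matrices $A_t$ and $B_t$. The first group of heads has at most $2^{RT}$ possible sequences of matrices $A_t$ during the block. Keep only the words that produce the most frequent sequence, and call this set $C_i$. Then $|C_i|\ge n!/B$ with $B=2^{\delta+RT}$. We identify each word of $C_i$ with its product, so $C_i\subseteq S_n$.

Run the first $\ell$ layers from $(\sigma_0,s)$ on the concatenated words in $C_1\times\dots\times C_K$. The second group has at most $2^{R'KT}$ possible sequences of gates and corrections. Fix the most frequent one, and let $E$ be the set of words that produce it. Then $E$ has relative size at least $\eta=2^{-R'KT}$.

We claim that on $E$ the final state of layer $\ell$ has the form
\begin{equation}\label{eq:sum}
s^*+\phi_1(g_1)+\dots+\phi_K(g_K),
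\end{equation}
where $s^*$ is constant and $\phi_i$ is defined on all of $C_i$. For a head of the first group, unroll \eqref{eq:affine}. All $A_t$ are fixed, and each $B_t$ depends on one block. For a head of the second group, unroll $H_t=\gamma_tH_{t-1}+\sum_jk_{t,j}c_{t,j}^\top$ and substitute the fixed gates and corrections. The result is an affine function of the keys, and each key depends on one block. This proves \eqref{eq:sum}.

On $E$, the sum \eqref{eq:sum} is a reachable state of layer $\ell$, so it takes at most $2^M$ values. By Lemma~\ref{lem:fourier}, one value is shared by words with at least $\eta\,n!/(\kappa B^22^{4M/K})=2^{-\delta'}n!$ distinct products. Keep one word for each product. All of these words also take the lower layers to $\sigma_K$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $G$ be a finite group with $\kappa$ conjugacy classes, and let $K\ge4$. For $1\le i\le K$, let $C_i\subseteq G$ have size at least $|G|/B$, and let $\phi_i$ map $C_i$ into a real vector space $V$. Let $E\subseteq\prod_iC_i$ have relative size at least $\eta>0$, and suppose that $Z=\sum_i\phi_i(g_i)$ takes at most $N$ values on $E$. Then for some $z$, the product $Y=g_K\cdots g_1$ takes at least
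\[
\frac{\eta\,|G|}{\kappa\,B^2N^{4/K}}
\]
values on $E\cap\{Z=z\}$.
\end{lemma}

\begin{proof}
Draw $g_i\in C_i$ uniformly and independently. The values of the $\phi_i$ generate a finitely generated torsion-free abelian group, which we identify with $\mathbb Z^r$. Fix $z$ with $q_z=\Pr[Z=z]>0$, and let $\rho$ be an irreducible unitary representation of $G$, of dimension $d_\rho$. By independence,
\begin{equation}\label{eq:char}
\E\bigl[\mathbf 1_{Z=z}\,\rho(Y)\bigr]=\int_{[0,1]^r}e^{-2\pi\mathrm i\,\xi\cdot z}\,F_K(\xi)\cdots F_1(\xi)\,d\xi,\qquad
F_i(\xi)=\E\bigl[e^{2\pi\mathrm i\,\xi\cdot\phi_i(g_i)}\rho(g_i)\bigr].
\end{equation}
For unit vectors $u$ and $w$, Cauchy--Schwarz and Schur orthogonality give
\[
|\langle F_i(\xi)u,w\rangle|^2\le\E|\langle\rho(g_i)u,w\rangle|^2\le\frac B{|G|}\sum_{g\in G}|\langle\rho(g)u,w\rangle|^2=\frac B{d_\rho}.
\]
So the matrix in \eqref{eq:char} has norm at most $(B/d_\rho)^{K/2}$. Its norm is also at most $q_z$, because $\rho(Y)$ is unitary. Taking the geometric mean of these bounds, with weights $4/K$ and $1-4/K$, gives
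\[
\bigl\|\E[\mathbf 1_{Z=z}\,\rho(Y)]\bigr\|\le q_z^{1-4/K}B^2/d_\rho^2.
\]
The group has $\kappa$ irreducible representations. Fourier inversion on $G$ now shows that for every $y$,
\[
\Pr[Z=z,\,Y=y]=\frac1{|G|}\sum_\rho d_\rho\operatorname{tr}\Bigl(\rho(y)^{-1}\E[\mathbf 1_{Z=z}\,\rho(Y)]\Bigr)\le\frac{\kappa B^2}{|G|}\,q_z^{1-4/K}.
\]
Let $\nu$ be the largest number of values of $Y$ on a set $E\cap\{Z=z\}$. Summing over the pairs $(z,y)$ that occur on $E$, we obtain
\[
\eta\le\Pr[E]\le\frac{\nu\kappa B^2}{|G|}\sum_{z\in Z(E)}q_z^{1-4/K}\le\frac{\nu\kappa B^2N^{4/K}}{|G|}.
\]
The last step is H\"older's inequality, with $\sum_zq_z\le1$.
\end{proof}

\subsection{The First Layers}

\begin{lemma}\label{lem:first}
Suppose that every layer has at most $2^R$ transitions. Then the first layer is $(n_h+1,R)$-ambiguous. If $n_h=1$, the first two layers are $(7,3R)$-ambiguous.
\end{lemma}

\begin{proof}
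The first layer's update depends only on the token. Choose a set $X$ of at least $2^{-R}n!$ tokens with a common transition. On the joint state of the first layer, $x\in X$ acts as $s\mapsto\mathcal As+b_x$, with one linear map $\mathcal A$ for all $x$. By Lemma~\ref{lem:forget}, $\mathcal A^{n_h}(b_x-b_{x'})=0$ for $x,x'\in X$. Fix $x_0\in X$. The words consisting of some $x\in X$ followed by $n_h$ copies of $x_0$ therefore take any given state to a common state. Their products are distinct, which proves the first claim.

Now let $n_h=1$. Every head's matrix is symmetric, so $\mathcal A$ is diagonalizable over $\R$. Start from a reachable configuration of the first two layers, and let $s_t$ be the first layer's state after $t$ copies of $x_0$. Then $s_{t+1}-s_t=\mathcal A^t(s_1-s_0)$. Since $\{s_t\}$ is finite, $s_1-s_0$ has components only in the eigenspaces of $0$ and $-1$. Hence $s_3-s_1=\mathcal A(\mathcal A+I)(s_1-s_0)=0$.

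By the first paragraph, each word $w_x=(x,x_0)$ with $x\in X$ acts on the first layer as $(x_0,x_0)$ does. So it takes $s_1$ to $s_1$. When the first layer starts at $s_1$, the word $w_x$ acts on the second layer by an affine map whose linear part is a product of two transitions. Choose $X'\subseteq X$ of size at least $2^{-3R}n!$ on which this linear part is constant.

All states obtained by composing these affine maps are reachable, so Lemma~\ref{lem:forget} applies to them with $q=2$. Fix $x'\in X'$. The words $x_0\,w_x\,w_{x'}\,w_{x'}$, for $x\in X'$, then lead both layers to a common configuration. They have length 7 and distinct products.
\end{proof}

\begin{lemma}\label{lem:forget}
Let $q\ge1$. Let $\mathcal A$ act on each head of a layer by left multiplication with a matrix $\gamma(I+U)$, where $\operatorname{rank}U\le q$ and both $\gamma$ and $U$ may depend on the head. Suppose that some state has a finite orbit under all compositions of $s\mapsto\mathcal As+b$ and $s\mapsto\mathcal As+b'$. Then $\mathcal A^q(b-b')=0$.
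\end{lemma}

\begin{proof}
Put $w=b-b'$. For every finite set $S$ of nonnegative integers, $\sum_{i\in S}\mathcal A^iw$ is a difference of two points of the orbit. So these sums take finitely many values. In particular, some value occurs infinitely often among the vectors $\mathcal A^iw$. All its positive integer multiples are such sums, so this value is zero.

Thus, in each head, the columns of $w$ lie in the generalized kernel of $A=\gamma(I+U)$. If $\gamma=0$, then $A^q=0$. Otherwise $A$ acts on $\ker U$ as the nonzero scalar $\gamma$, so the generalized kernel meets $\ker U$ only in zero. Its dimension is therefore at most $q$, and $A^q$ vanishes on it.
\end{proof}

\end{document}
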